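# The distribution of a linear predictor after model selection: When local alternatives do not suffice

Claude

*Autonomous unpublished manuscript*

**Abstract:** After general-to-specific testing, each accumulation point of the distribution of a linear predictor along a sequence of parameters is also reached under an $n^{-1/2}$-local alternative. We study how far this reduction extends in a Gaussian linear model with $P$ regressors and with $X'X/n$ constant. It holds for all procedures based on finitely many fixed linear comparisons. For quadratic comparisons, it is enough to use polynomials of degree $N\le C_0^P$ in $n^{-1/(2N)}$, where $C_0$ is universal. Exponential growth is unavoidable: For forward selection among pairs of regressors, we construct designs in which the distribution of the full estimator requires $N\ge 2^{P/4-2}$. For the same procedure and any $r,\eta>0$, we also construct a design, an open parameter set and a confidence interval whose minimal coverage over that set is asymptotically at most $\eta$. Yet its coverage is asymptotically at least $1-\eta$ along every sequence that converges to a point of the set at rate $n^{-r}$.

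## 1. Introduction

This paper takes up a finding of Leeb [10], who characterized the accumulation points of the distribution of a linear predictor after general-to-specific testing, along arbitrary sequences of parameters. He observed that each of them is reached along a local alternative $\theta+\gamma/\sqrt n$; see Remark 5.5 and Corollary 5.6 of that paper. Large-sample minimal coverage probabilities can hence be found from local asymptotics. Calculations of this kind are standard for conservative selection procedures; cf. Hjort and Claeskens [6] and Kabaila and Leeb [7]. We ask for which procedures the reduction to local alternatives is valid, and what has to replace it otherwise.

We consider the model $Y=X\theta+u$ with normal errors, a fixed number $P$ of regressors, and $X'X/n$ equal to a fixed positive definite matrix. The selection procedure has no tuning parameter that changes with sample size, so $n^{-1/2}$ is the only rate in the statement of the problem. We call a sequence of the form

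$$\theta^{(n)}=\theta+\sum_{j=1}^N\gamma_j\,n^{-j/(2N)}\qquad(\gamma_j\in\mathbb R^P)\tag{1.1}$$

an *alternative of order $N$* to $\theta$. Local alternatives are those of order one.

Order one suffices for procedures based on linear comparisons, such as forward selection of single regressors. Our main results show that this changes completely when regressors enter in pairs, as they do for factors with three levels. Forward selection can then have an accumulation point that no alternative of order less than $2^{P/4-2}$ reaches. Up to the constant in the exponent, this is the worst that can happen for any procedure based on quadratic comparisons. The failure also matters for inference. On a suitable open parameter set, an interval can have limiting coverage at least $0.99$ under every local alternative, and minimal coverage at most $0.01$ in the limit. Replacing $n^{-1/2}$ by $n^{-1/4}$, or by any other power fixed in advance, does not repair this. The designs in these lower bounds are specially constructed, and we make no claim about typical designs.

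General methods for computing asymptotic size from drifting sequences are given by Andrews and Guggenberger [2] and by Andrews, Cheng and Guggenberger [1]. They leave the relevant sequences to be identified in each application. Slow sequences are known to matter under consistent tuning, where the rate comes from the tuning parameter; see Pötscher and Schneider [12]. They also matter when the candidate models are curved and tangent to each other; see Evans [5], and Drton [4] for semialgebraic methods in local asymptotics. Neither cause is present here, since the tuning is fixed and all candidate models are coordinate subspaces. The linear and quadratic descriptions of selection events that we use are those of Lee et al. [9] and of Loftus and Taylor [11]. Our upper bound rests on a theorem of Basu and Roy [3]. The lower bounds use repeated squaring, a classical source of large Łojasiewicz exponents (cf. Kollár [8]). The work lies in making forward selection carry out the squaring, and in making the outcome visible in a distribution and in a coverage probability.

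Section 2 fixes the setting, and Section 3 gives the upper bounds on the order. The lower bound and the underlying design are presented in Section 4. Section 5 deals with coverage probabilities. The appendices contain the proofs.

## 2. The model and the selection procedures

Let

$$Y=X\theta+u,\qquad u\sim N(0,\sigma^2I_n),\tag{2.1}$$

where the non-stochastic $n\times P$ matrix $X$ satisfies $X'X/n=Q$ for all $n>P$. We call the positive definite matrix $Q$ the design. Write $\hat\theta$ and $\hat\sigma^2$ for the least-squares estimator and the unbiased variance estimator from the overall model. All our procedures are scale equivariant and use $\hat\sigma$ rather than $\sigma$. We therefore set $\sigma=1$.

We equip $\mathbb R^P$ with the inner product $\langle x,y\rangle=x'Qy$ and identify the $i$-th regressor with the $i$-th coordinate vector. Choosing a design then amounts to choosing a basis of a Euclidean space. We have

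$$W:=\sqrt n\,\hat\theta=\sqrt n\,\theta+Z,$$

where $Z$ is standard Gaussian in this space. We may use the same $Z$ for all $n$ and $\theta$. The distribution of $\hat\sigma$ is free of $\theta$, and $\hat\sigma\to1$ in probability.

A model $M$ is a set of regressors, and $\Pi_M$ is the orthogonal projection onto their span. If $\hat M$ is selected, the post-model-selection estimator is $\tilde\theta=\Pi_{\hat M}\hat\theta$. For a $k\times P$ matrix $A$, let $G_{n,\theta}$ be the distribution of

$$\sqrt nA(\tilde\theta-\theta)=A\Pi_{\hat M}Z+A(\Pi_{\hat M}-I_P)\sqrt n\,\theta.\tag{2.2}$$

Limits and accumulation points refer to weak convergence on $[-\infty,\infty]^k$, so mass is allowed to escape.

A procedure is *quadratic* if $\hat M$ is a function of the signs of finitely many quantities $q_i(W/\hat\sigma)-d_i$. Here each $q_i$ is a non-zero linear or quadratic form and $d_i\in\mathbb R$. Neither the $q_i$, nor the $d_i$, nor the function may depend on $n$. The procedure is *linear* if all $q_i$ are linear. General-to-specific testing is linear, and so are forward selection and backward elimination of single regressors. Minimizing Mallows' $C_p$ over any list of models is quadratic.

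Our lower bounds concern *forward selection of pairs*. The regressors are partitioned into pairs, and a critical value $c>0$ is fixed. The gain of a pair $B$ outside the current model $M$ is the reduction in the residual sum of squares,

$$\|\Pi_{B|M}W\|^2,\qquad \Pi_{B|M}=\Pi_{M\cup B}-\Pi_M .$$

Starting from the empty model, the pair with the largest gain is added as long as that gain exceeds $c^2\hat\sigma^2$. Ties are broken by a fixed ordering. For $c=2$, this is forward selection by $C_p$. The procedure is quadratic, because it depends only on the signs of

$$\|\Pi_{B|M}z\|^2-c^2\qquad\text{and}\qquad\|\Pi_{B|M}z\|^2-\|\Pi_{B'|M}z\|^2\tag{2.3}$$

at $z=W/\hat\sigma$, where $M$ is a union of pairs and $B\ne B'$ are pairs outside $M$.

## 3. Sequences that reach all accumulation points

**Theorem 3.1.** *There is a universal constant $C_0$ such that the following holds for all $Q$ and $A$. Let $\theta^{(n)}$ be any sequence in $\mathbb R^P$, and let $G$ be an accumulation point of $G_{n,\theta^{(n)}}$.*

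*(a) If the procedure is linear, then $G$ is the limit along a local alternative.*

*(b) If the procedure is quadratic, then $G$ is the limit along an alternative of some order $N\le C_0^P$.*

*If $\theta^{(n)}\to\theta^\circ$, the point $\theta$ in (1.1) can be taken arbitrarily close to $\theta^\circ$ in (a), and equal to $\theta^\circ$ in (b).*

Part (a) is an elementary extension of the reduction in [10], under our stronger assumption on $X'X/n$. The bound in (b) does not depend on the number of comparisons or of candidate models.

## 4. A lower bound for forward selection

### 4.1. The result

**Theorem 4.1.** *Consider forward selection of pairs with any $c>0$. Let $m\ge1$, $P=4m+12$ and $A=I_P$. There are a design, a point $\theta^\circ$ and a distribution $G$ on $\mathbb R^P$ with the following properties.*

*(a) $G_{n,\theta^{(n)}}\to G$ along some sequence $\theta^{(n)}=\theta^\circ+O(n^{-1/2^{m+2}})$.*

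*(b) If $\theta^{(n)}\to\theta^\circ$ and $G_{n,\theta^{(n)}}\to G$, then $\liminf_n n^{1/2^{m+2}}\|\theta^{(n)}-\theta^\circ\|>0$.*

*(c) $G$ is not an accumulation point along any alternative of order $N<2^{m+1}=2^{P/4-2}$, to any $\theta\in\mathbb R^P$.*

Thus local alternatives can fail already for eight pairs of regressors. Together with Theorem 3.1(b), part (c) shows that the worst-case order for these $P$ is $2^{\Theta(P)}$.

### 4.2. The design

Take an orthonormal basis of a Euclidean space of dimension $4m+12$, labelled

$$e_1,e_1',e_2,e_2';\qquad \tau_j,\tau_j'\ \ (0\le j\le m);\qquad v_l,v_l'\ \ (0\le l\le m+2).$$

From here on, primes on vectors are labels. Let $\kappa>0$ be small, and put $\zeta=\sum_j\tau_j$ and $g=2e_1+e_2-\kappa\zeta$. The *main pairs* are

$$E_i=\{e_i,\ e_i'+\kappa\zeta\}\quad(i=1,2),\qquad F_j=\{\tau_j,\ \tau_j'+\kappa\zeta\}\quad(0\le j\le m).$$

They span the orthogonal complement $V$ of all the $v_l$ and $v_l'$. The *proxy pairs* are $D_l=\{a_l,a_l'\}$, $0\le l\le m+2$, where

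$$a_l=g-\kappa\alpha_l+\lambda_lv_l,\qquad a_l'=\alpha_l'+\xi_lv_l+v_l',\tag{4.1}$$

with $\alpha_l$ and $\alpha_l'$ given by

| | $l=0$ | $1\le l\le m$ | $l=m+1$ | $l=m+2$ |
|---|---|---|---|---|
| $\alpha_l$ | $0$ | $\tau_l$ | $0$ | $\tau_m$ |
| $\alpha_l'$ | $0$ | $\tau_{l-1}$ | $\tau_m$ | $0$ |

The numbers $\lambda_l=(1-\kappa^2\|\zeta+\alpha_l\|^2)^{1/2}$ and $\xi_l=\kappa\|\alpha_l'\|^2/\lambda_l$ ensure that $\|a_l\|^2=6$ and $a_l\perp a_l'$. These $4m+12$ regressors form a basis for all small $\kappa$, including $\kappa=0$. Finally, set

$$\theta^\circ=e_1+e_2+\tfrac13\sum_{j=0}^m\tau_j' .$$

This point lies in $V$, so all its proxy coefficients vanish.

For a vector $y$, write $y[l]=(\langle y,v_l\rangle,\langle y,v_l'\rangle)\in\mathbb R^2$. This is an invertible linear function of the two coefficients of $D_l$ in $y$. The gain of $D_l$ in the first step is $\Gamma_l(W)$, where

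$$\Gamma_l(y)=\|\Pi_{D_l}y\|^2=\frac{\langle y,a_l\rangle^2}{6}+\frac{\langle y,a_l'\rangle^2}{\|a_l'\|^2}.\tag{4.2}$$

Put $t_j=\langle y,\tau_j\rangle$ and $w=\max_l\|y[l]\|$. As long as $\langle y,g\rangle$, the $t_j$ and $w$ stay bounded, (4.2) gives

$$\Gamma_l(y)-\Gamma_0(y)=\frac{t_{l-1}^2}{\|a_l'\|^2}-\kappa t_l\,\frac{2\langle y,g\rangle-\kappa t_l}{6}+O(w)\qquad(1\le l\le m),\tag{4.3}$$

$$\Gamma_{m+1}(y)-\Gamma_0(y)=\frac{t_m^2}{\|a_{m+1}'\|^2}+O(w).\tag{4.4}$$

These formulas explain the construction. Near $\theta^\circ$, the first pair to enter is a proxy, and it stays in the model whether or not it is needed. For each of $D_0,\dots,D_{m+1}$ to keep a chance of entering first, the numbers $\Gamma_l(\theta)$, $l\le m+1$, must agree up to $O(n^{-1/2})$. Suppose the proxy coefficients are zero. An advantage of exactly this order for $D_{m+1}$ forces $|t_m|\asymp n^{-1/4}$, by (4.4). Then (4.3) forces $|t_{m-1}|\asymp n^{-1/8}$, then $|t_{m-2}|\asymp n^{-1/16}$, and so on.

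## 5. Minimal coverage probabilities

Theorem 4.1 leaves open whether the missing accumulation points affect a worst-case calculation for a scalar predictor. They do. For $k=1$ and $K>0$, let

$$\mathrm{cov}_n(\theta,K)=P_{n,\theta}\big(|A\tilde\theta-A\theta|\le K\hat\sigma/\sqrt n\big).$$

**Theorem 5.1.** *Consider forward selection of pairs with any $c>0$, and let $r>0$ and $0<\eta<1/2$. There are a design, a row vector $A$, a bounded open set $U$ of parameters, and constants $0<K<K'$ with the following properties.*

*(a) For every $\theta\in U$ and every sequence $\theta^{(n)}=\theta+O(n^{-r})$,*
$$\liminf_{n\to\infty}\ \mathrm{cov}_n(\theta^{(n)},K)\ge1-\eta.$$

*(b) Along some sequence $\theta^{(n)}$ that converges to a point of $U$,*
$$\limsup_{n\to\infty}\ \mathrm{cov}_n(\theta^{(n)},K')\le\eta.$$

*In particular, $\limsup_n\inf_{\theta\in U}\mathrm{cov}_n(\theta,K)\le\eta$.*

The proof shows that, near $\theta^\circ$ in the design of Section 4.2, slow sequences give a certain predictor a strictly larger bias than fast ones can. A large bias requires that $D_0,\dots,D_{m+1}$ all compete in the first step while $D_{m+2}$ does not, and fast sequences cannot separate $D_{m+2}$ from $D_m$. Orthogonal copies of the design turn the difference in bias into the difference in coverage. We obtain no explicit bound on the number of copies.

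**Remark 5.2.** (i) An accumulation point $G$ along the sequence in (b) satisfies $G((-K',K'))\le\eta$. An accumulation point along a sequence in (a) gives mass at least $1-\eta$ to $[-K,K]$. By Theorem 3.1, the conclusion of Theorem 5.1 with $r\le1/2$ is therefore impossible for a linear procedure. For a quadratic procedure it requires $2rC_0^P>1$, so $P$ must grow as $r$ decreases.

(ii) For $r\le 1/2$, the set $U$ cannot contain the origin. The limit along $\gamma/\sqrt n$ is the finite-sample distribution at $\sqrt n\theta=\gamma$ of the procedure that uses the true variance. By the proof of Lemma A.1 with $\hat\sigma=1$, these limits are weakly dense in the set of all accumulation points. A coverage gap of this kind is thus necessarily a statement about parameter sets that exclude the origin. In contrast, Theorem 4.1(c) concerns exact attainment and holds on all of $\mathbb R^P$.

## Appendix A: Proofs for Section 3

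Identify a polynomial of degree at most two on $\mathbb R^P$ with its coefficient vector, and write $|\cdot|$ for the Euclidean norm of that vector. Add all non-zero rows of the matrices $A(\Pi_M-I_P)$ to the list of forms $q_i$, with $d_i=0$. For $x\in\mathbb R^P$ define the polynomials

$$f_{i,x}(z)=q_i(x+z)-d_i,\qquad \nu_{i,x}=f_{i,x}/|f_{i,x}|.$$

Throughout the appendices, $x_n=\sqrt n\,\theta^{(n)}$. By compactness, each subsequence has a further subsequence along which all the $\nu_{i,x_n}$ converge.

**Lemma A.1.** *Suppose that $\nu_{i,x_n}\to\nu_i$ for all $i$, possibly along a subsequence. Let $M_\nu(z)$ be the model that the procedure assigns to the signs of the $\nu_i(z)$. Then the limits $\delta_M=\lim A(\Pi_M-I_P)x_n$ exist in $[-\infty,\infty]^k$, and $G_{n,\theta^{(n)}}$ converges to the distribution of*
$$A\Pi_{M_\nu(Z)}Z+\delta_{M_\nu(Z)}.$$
*This distribution is determined by the $\nu_i$.*

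*Proof.* The sign of $q_i(W/\hat\sigma)-d_i$ is that of
$$\nu_{i,x_n}(Z)+d_i\,(1-\hat\sigma^{\deg q_i})/|f_{i,x_n}|.$$
Since $|f_{i,x_n}|\ge|q_i|>0$, this converges in probability to $\nu_i(Z)$. The limit is almost surely non-zero because $|\nu_i|=1$. Hence $\hat M=M_\nu(Z)$ with probability tending to one. For linear $q_i$, convergence of $\nu_{i,x_n}$ is equivalent to convergence of $q_i(x_n)$ in $[-\infty,\infty]$, and the two limits determine each other. The claim now follows from (2.2). $\square$

*Proof of Theorem 3.1.* Pass to a subsequence along which $G_{n,\theta^{(n)}}\to G$ and $\nu_{i,x_n}\to\nu_i$ for all $i$. By Lemma A.1, it is enough to find an alternative of the required kind with the same limits $\nu_i$.

(a) Let $I$ be the set of indices for which $q_i(x_n)$ has a finite limit. Write $x_n=\bar x_n+\check x_n$, where $\bar x_n$ is the projection onto $\bigcap_{i\in I}\ker q_i$. The map $(q_i)_{i\in I}$ is injective on the orthogonal complement of this space, so $\check x_n$ converges to some $\gamma$. For $i\notin I$, it follows that $q_i(\bar x_n)$ has the same infinite limit as $q_i(x_n)$.

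Choose $n_0$ so large that $q_i(\bar x_{n_0})$ has the sign of that limit for all $i\notin I$, and put $\theta=\bar x_{n_0}/\sqrt{n_0}$. Then $q_i(\sqrt n\theta+\gamma)$ has the same limit as $q_i(x_n)$ for every $i$. If $\theta^{(n)}\to\theta^\circ$, then $\theta\to\theta^\circ$ as $n_0\to\infty$.

(b) We use Theorem 4 of Basu and Roy [3], which gives a universal constant $C$ with the following property. Let $S\subseteq\mathbb R^p$ be defined by sign conditions on finitely many polynomials of degree at most $d$, and let $x$ be in the closure of $S$. Then there is a continuous semialgebraic path $\varphi:[0,t_0)\to\mathbb R^p$ with $\varphi(0)=x$ and $\varphi((0,t_0))\subseteq S$, such that the Zariski closure of its image has degree at most $(Cd)^{4p+3}$.

If $\theta^{(n)}\to\theta^\circ$, put $\epsilon_n=n^{-1/2}$. Otherwise put $\epsilon_n=(n+\|x_n\|^2)^{-1}$ and $\theta^\circ=0$. In both cases $(\epsilon_nx_n,\epsilon_n)\to(\theta^\circ,0)$. The entries of the coefficient vector $\Psi_i(\vartheta,\epsilon)=\epsilon^{\deg q_i}f_{i,\vartheta/\epsilon}$ are polynomials of degree at most two in $(\vartheta,\epsilon)$. Hence
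$$S=\big\{(\vartheta,\epsilon,\delta):\ \epsilon>0,\ \ \Psi_i\cdot\nu_i>0\text{ and }(\Psi_i\cdot\nu_i)^2>(1-\delta)|\Psi_i|^2\text{ for all }i\big\}$$
is a subset of $\mathbb R^{P+2}$ defined by polynomials of degree at most five. Its closure contains $(\theta^\circ,0,0)$. We obtain a path into $S$ from this point, whose Zariski closure is a curve of degree at most $(5C)^{4P+11}\le C_0^P$.

By Puiseux's theorem, an initial piece of the path can be written as $(\vartheta(s),s^N,\delta(s))$, $s\ge0$, with convergent real power series $\vartheta$ and $\delta$. Take $N$ minimal. For small $s>0$, consider the $N$ complex points $(\vartheta(\omega s),s^N,\delta(\omega s))$ with $\omega^N=1$. They are distinct, since otherwise $\vartheta$ and $\delta$ would be series in $s^e$ for a divisor $e>1$ of $N$. They lie on the curve, by analytic continuation, and on the hyperplane $\epsilon=s^N$. For all but finitely many $s$, this hyperplane contains no component of the curve. Therefore $N\le C_0^P$.

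By the definition of $S$, we have $\nu_{i,\vartheta(s)/s^N}\to\nu_i$ as $s\downarrow0$. Dropping the terms of $\vartheta(s)$ of degree above $N$ changes $\vartheta(s)/s^N$ by $o(1)$. This does not affect the limits, because translations by $o(1)$ act on our polynomials as linear maps tending to the identity. Setting $s=n^{-1/(2N)}$ in the truncated series gives the desired alternative to $\theta^\circ$. $\square$

## Appendix B: Proofs for Section 4

**Lemma B.1.** *There are $\kappa_0,\rho_0\in(0,1/6)$, depending only on $m$, with the following property. Suppose that $\kappa\le\kappa_0$, $\|\hat\theta-\theta^\circ\|\le\rho_0$ and $c^2\hat\sigma^2<n/10$. Then $\hat M$ consists of all main pairs, of the pair $D_{\hat l}$ where $\hat l$ maximizes $\Gamma_l(W)$, and of those further $D_l$ for which $\|W[l]\|>c\hat\sigma$.*

*Proof.* First let $\kappa=0$ and $\hat\theta=\theta^\circ$. The regressors then form three mutually orthogonal families. The first consists of $e_1$, $e_2$ and the $a_l=2e_1+e_2+v_l$. The second consists of the $\tau_j'$. The third contains all others and is orthogonal to $\theta^\circ$. The residual of $e_1+e_2$ is $(e_2-v_l)/2$ after fitting $a_l$, and it is $(e_1-2v_l)/5$ after fitting $a_l$ and $e_2$. This gives the following gains, divided by $n$, for the pairs not yet in the model.

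| Current model | any proxy | $E_1$ | $E_2$ | any $F_j$ |
|---|---|---|---|---|
| empty | $3/2$ | $1$ | $1$ | $1/9$ |
| $D_l$ | $3/22$ | $0$ | $3/10$ | $1/9$ |
| $D_l,E_2$ | $4/45$ | $1/5$ | – | $1/9$ |
| $D_l,E_2,E_1$ and some $F_j$'s | $0$ | – | – | $1/9$ |

The gains are continuous in $(\kappa,\hat\theta)$, because the regressors stay linearly independent. The finitely many strict inequalities in the table therefore persist in a neighborhood. There, a proxy enters first, followed by $E_2$, $E_1$ and all the $F_j$, each with a gain above $n/10$.

From then on the model space contains $V$. The gain of a remaining $D_l$ is then $\|W[l]\|^2$, regardless of which other proxies have entered. $\square$

From now on $0<\kappa\le\kappa_0$. Since $\langle\theta^\circ,a_l\rangle=3$ and $\langle\theta^\circ,a_l'\rangle=0$, we have $2\Pi_{D_l}\theta^\circ=a_l$. Expanding the square gives

$$\big|n^{-1/2}\Gamma_l(W)-\sqrt n\,\Gamma_l(\theta)-\langle a_l,Z\rangle\big|\le2\|\theta-\theta^\circ\|\,\|Z\|+n^{-1/2}\|Z\|^2.\tag{B.1}$$

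**Lemma B.2.** *Let $\mu_0,\dots,\mu_{m+2}\in\mathbb R^2$ and $h_0,\dots,h_{m+1}\in\mathbb R$ satisfy*
$$h_{m+1}-\lambda_0\mu_{m+1,1}\ge h_0-\lambda_0\mu_{0,1}.\tag{B.2}$$
*Then there is a sequence $\theta^{(n)}=\theta^\circ+O(n^{-1/2^{m+2}})$ with $\sqrt n\,\theta^{(n)}[l]=\mu_l$ for all $l$, along which $\sqrt n(\Gamma_l-\Gamma_0)(\theta^{(n)})$ converges to $h_l-h_0$ for $l\le m+1$ and to $-\infty$ for $l=m+2$.*

*Proof.* Shift all $h_l$ so that $h_0=\lambda_0\mu_{0,1}$. With $\epsilon=n^{-1/2}$, put
$$\theta^{(n)}=\theta^\circ+\sum_jt_j(\tau_j+\kappa e_2)+\epsilon\sum_l(\mu_{l,1}v_l+\mu_{l,2}v_l').$$
Then $\langle\theta^{(n)},g\rangle=3$, $\langle\theta^{(n)},\tau_j\rangle=t_j$, and $\Gamma_0(\theta^{(n)})=3/2+\epsilon h_0+O(\epsilon^2)$. In view of (B.2), we may set
$$t_m=\|a_{m+1}'\|\,\big(\epsilon(h_{m+1}-\lambda_0\mu_{m+1,1})\big)^{1/2}+\epsilon^{3/4}.$$
As $\lambda_{m+1}=\lambda_0$, this gives $\Gamma_{m+1}(\theta^{(n)})=3/2+\epsilon h_{m+1}+o(\epsilon)$. It also gives $\Gamma_{m+2}(\theta^{(n)})=3/2-\kappa t_m(1+o(1))$, where $t_m/\epsilon\to\infty$.

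Now let $1\le l\le m$, and suppose that $t_l$ has been chosen with $t_l\to0$ and $t_l/\epsilon\to\infty$. The equation $\Gamma_l(\theta^{(n)})=3/2+\epsilon h_l$ reads
$$\frac{(t_{l-1}+\epsilon\xi_l\mu_{l,1}+\epsilon\mu_{l,2})^2}{\|a_l'\|^2}=\frac32+\epsilon h_l-\frac{(3-\kappa t_l+\epsilon\lambda_l\mu_{l,1})^2}{6}=\kappa t_l(1+o(1)).$$
For large $n$ it has a positive solution $t_{l-1}\asymp t_l^{1/2}$. This defines $t_{m-1},\dots,t_0$. Since $t_m=O(\epsilon^{1/2})$, all $t_j$ are $O(\epsilon^{1/2^{m+1}})$. $\square$

*Proof of Theorem 4.1.* Apply Lemma B.2 with all $\mu_l=0$, with $h_0=\dots=h_m=0$, and with $h_{m+1}=1$. Let $J(z)$ maximize $h_l+\langle a_l,z\rangle$ over $l\le m+1$. Let $M(z)$ consist of the main pairs, of $D_{J(z)}$, and of the $D_l$ with $\|z[l]\|>c$. By Lemma B.1 and (B.1), $\hat M=M(Z)$ with probability tending to one. The sequence lies in $V$, so the last term in (2.2) then vanishes. Hence (a) holds, with $G$ the distribution of $\Pi_{M(Z)}Z$.

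We need two features of $G$. First, for each $l$ the coordinates belonging to $D_l$ have an atom at zero, because $D_l$ is omitted with positive probability. Second, the absolutely continuous part of $G$ is the standard Gaussian measure restricted to
$$\Omega=\{z:\ \|z[l]\|>c\text{ for all }l\ne J(z)\}.$$

Now let $\theta^{(n)}$ be an *arbitrary* sequence that has $G$ as an accumulation point. Pass to any subsequence along which $G_{n,\theta^{(n)}}\to G$ and Lemma A.1 applies. We show that, along this subsequence,

$$|\langle x_n,a_0\rangle|\to\infty\qquad\text{and}\qquad|\langle x_n,\tau_0\rangle|\asymp|\langle x_n,a_0\rangle|^{1-1/2^{m+1}}.\tag{B.3}$$

*Step 1: What $G$ determines.* By Lemma A.1, $G$ is also the distribution of $\Pi_{M_\nu(Z)}Z+\delta_{M_\nu(Z)}$. Models containing $D_l$ contribute no finite atom to the coordinates of $D_l$. For the other models, these coordinates equal the limit of the corresponding coordinates of $-x_n$. The atom at zero thus shows that $x_n[l]\to0$ for all $l$. Moreover, only the overall model contributes to the absolutely continuous part. So the set where $M_\nu$ is the overall model equals $\Omega$ up to a null set.

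*Step 2: Identifying the comparisons.* Fix $1\le l\le m$ and $j\in\{0,m+1\}$. Let $H$ be the hyperplane on which
$$\ell(z)=h_l-h_j+\langle a_l-a_j,z\rangle$$
vanishes. Define $z^*\perp V$ by $z^*[l]=0$, $z^*[j]=(-h_j/\lambda_j,2c)$, and $z^*[i]=(-2/\lambda_i,2c)$ for all other $i$. Then $z^*\in H$, and near $z^*$ the set $\Omega$ coincides, off $H$, with $\{\ell>0\}$.

It follows that one of the limits $\nu_i$ arising from (2.3) vanishes identically on $H$. Otherwise there would be points of $H$ arbitrarily close to $z^*$ at which none of them vanishes. The model $M_\nu$ is constant near such a point, which contradicts Step 1.

The quadratic part of this $\nu_i$ is a multiple of $q_i$. It is also a product of two real linear forms, since $\ell$ divides $\nu_i$. But the forms in (2.3) are either positive semidefinite of rank two or, by linear independence of the regressors, of rank four. Neither kind is such a product. So the quadratic part is zero. This means that $|f_{i,x_n}|\to\infty$ and that $\nu_i$ is a non-zero multiple of $\ell$.

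Let $M$, $B$ and possibly $B'$ be as in (2.3) for this $q_i$. The gradient of $f_{i,x_n}$ at zero is orthogonal to $M$ and lies in the span of $M$, $B$ and (if present) $B'$. The same therefore holds for
$$a_l-a_j=-\kappa\tau_l+\lambda_lv_l-\lambda_jv_j.$$
However, this vector is orthogonal to no pair. Its inner product with the second vector of any main pair is $-\kappa^2$. With $a_l$ and $a_j$ the inner products are $\pm\|a_l-a_j\|^2/2$. With any other $a_p$ the inner product is $\kappa^2(1+\langle\alpha_p,\tau_l\rangle)>0$. Hence $M$ is empty. By linear independence, $\{B,B'\}=\{D_l,D_j\}$, that is, $q_i=\pm(\Gamma_l-\Gamma_j)$.

*Step 3: The rates.* By Step 2, there are non-zero reals $\epsilon_n\to0$ with
$$2\epsilon_n(\Pi_{D_l}-\Pi_{D_j})x_n\to a_l-a_j,\qquad\epsilon_n(\Gamma_l-\Gamma_j)(x_n)\to h_l-h_j.$$
By linear independence, the first relation says that $\epsilon_n\langle x_n,a_p\rangle\to3$ and $\epsilon_n\langle x_n,a_p'\rangle\to0$ for $p=l,j$. The sequences $\epsilon_n$ belonging to two choices of $(l,j)$ with a common index are thus asymptotically equivalent. We may therefore use $\epsilon_n=3/\langle x_n,a_0\rangle$ for all choices.

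Put $y=\epsilon_nx_n$ and $t_p=\langle y,\tau_p\rangle$. By Step 1, $\max_l\|y[l]\|=o(\epsilon_n)$. It follows that $\langle y,g\rangle\to3$, that $t_p\to0$ for $0\le p\le m$, and that
$$\Gamma_l(y)-\Gamma_0(y)=\epsilon_n(h_l+o(1))\qquad(1\le l\le m+1).$$
Now (4.4) gives $|t_m|\asymp|\epsilon_n|^{1/2}$. Then (4.3) gives $|t_{l-1}|\asymp|t_l|^{1/2}$ for $l=m,\dots,1$ in turn. Thus $|t_0|\asymp|\epsilon_n|^{1/2^{m+1}}$, which proves (B.3).

*Step 4: Conclusion.* If $\theta^{(n)}\to\theta^\circ$, then $\langle x_n,a_0\rangle\sim3\sqrt n$. So (B.3) gives $|\langle\theta^{(n)}-\theta^\circ,\tau_0\rangle|\asymp n^{-1/2^{m+2}}$. Under the assumptions of (b), every subsequence has a further subsequence along which this holds, and (b) follows.

For an alternative of order $N$, both inner products in (B.3) are polynomials of degree at most $N$ in $n^{1/(2N)}$. By (B.3), their degrees are $N'$ and $N'-N'/2^{m+1}$ for some $N'\ge1$. Hence $2^{m+1}$ divides $N'$, and $N\ge2^{m+1}$. This proves (c). $\square$

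## Appendix C: Proofs for Section 5

We first study the bias in an idealized version of the selection described in Lemma B.1, with $R$ competitors. Let $\mathcal K_R$ be the compact set of all $(h,\mu)$ such that $h\in[-\infty,0]^R$, $\max_lh_l=0$, and each $\mu_l$ lies in the one-point compactification $\mathbb R^2\cup\{\infty\}$. Let $Z_l,Z_l'$ be independent standard normal variables, and let $J$ maximize $h_l+Z_l$. Put
$$\chi_l=(\mu_{l,2}+Z_l')\,\mathbf 1\{\|\mu_l+(Z_l,Z_l')\|\le c\},\qquad\beta_l(h,\mu)=E\big[\chi_l\mathbf 1\{J\ne l\}\big],$$
with $\chi_l=0$ if $\mu_l=\infty$. By bounded convergence, $\beta_l$ is continuous on $\mathcal K_R$.

Write $\phi$ and $\Phi$ for the standard normal density and cdf. For finite $\mu_l$, integrating out $Z_l'$ replaces $\chi_l$ by $p_l=p(\mu_{l,1}+Z_l,\mu_{l,2})$, where
$$p(x,y)=\int_0^{\sqrt{(c^2-x^2)_+}}s\,\big(\phi(s-y)-\phi(s+y)\big)\,ds.$$
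This function is bounded by $c$ and odd in $y$. For $y>0$, it is even in $x$, non-increasing in $|x|$, and positive exactly when $|x|<c$.

Let $\psi>0$ be the maximum of $E\chi_l$ over $\mu_l$. For $y>0$, the function $p(\cdot,y)$ is a mixture of indicators of centered intervals. The maximum is therefore attained at a point $\mu^*=(0,y^*)$ with $y^*>0$.

**Lemma C.1.** *(i) We have $\beta_l\le\psi$. Equality holds if $h_l=-\infty$ and $\mu_l=\mu^*$, and only if $h_l=-\infty$ and $\mu_l$ is finite.*

*(ii) If $R\ge3$, then all $h_l$ and all $\mu_l$ are finite at every maximizer of $\sum_l\beta_l$ on $\mathcal K_R$.*

*Proof.* (i) If $\mu_l=\infty$ or $\mu_{l,2}\le0$, then $\beta_l\le0$. Otherwise $\beta_l=E\chi_l-E[p_l\mathbf 1\{J=l\}]$. The last expectation is positive if $h_l$ is finite, and zero if not.

(ii) Set three of the $h_l$ equal to zero and the others to $-\infty$, and let all $\mu_l=\mu^*$. Then
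$$R\psi-\sum_l\beta_l=\int p(x,y^*)\,3\Phi(x)^2\phi(x)\,dx=\int p(x,y^*)\,\tfrac32\big(\Phi(x)^2+\Phi(-x)^2\big)\phi(x)\,dx.$$
The factor $\frac32(\Phi(x)^2+\Phi(-x)^2)$ has Gaussian mean one and is strictly increasing in $|x|$. The factor $p(x,y^*)$ has Gaussian mean $\psi$, and is non-constant and non-increasing in $|x|$. Their covariance is negative, so the integral is less than $\psi$. The maximum of $\sum_l\beta_l$ hence exceeds $(R-1)\psi$.

By (i), all $\beta_l$ are therefore positive at a maximizer. This forces all $\mu_l$ to be finite with $\mu_{l,2}>0$, so that $p_l\ge0$. It also forces at least two of the $h_l$ to be finite, since a sure winner has $\beta_l=0$.

Suppose that $h_l=-\infty$ for some $l$, and put $S=h_J+Z_J$. Changing $h_l$ to $-t$, with $t>0$, changes $\sum_j\beta_j$ by
$$E\big[p_J\mathbf 1\{Z_l>S+t\}\big]-E\big[p_l\mathbf 1\{Z_l>S+t\}\big],$$
where $J$ and $S$ refer to the original $h$. Choose $C$ such that, for each $j$, $p_j=0$ unless $Z_j\le C$. Then $p_J>0$ implies $S\le C$. Since $Z_l$ is independent of $p_J$, the first term is at least $E[p_J]\,\Phi(-t-C)$, and $E[p_J]>0$.

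The second term is at most $c\,P(S<C-t)$. As two of the $h_j$ are finite, this is at most $c\,\Phi(C'-t)^2$ for some constant $C'$. For large $t$ the first term is the larger one, which contradicts maximality. $\square$

Now take $m+3$ competitors, indexed by $0,\dots,m+2$. Consider the open subset of $\mathcal K_{m+3}$ on which all $\mu_l$ are finite, $h_0,\dots,h_{m+1}$ are finite, and
$$h_m-h_{m+2}>2|\mu_{m,1}-\mu_{m+2,1}|.$$
Let $\mathcal C$ be its complement, which is compact.

**Lemma C.2.** *There are weights $b_0=\dots=b_{m+1}=1$ and $b_{m+2}>0$, and a point $(h^\dagger,\mu^\dagger)\in\mathcal K_{m+3}$ whose only infinite entry is $h^\dagger_{m+2}=-\infty$, such that*
$$\Lambda_0:=\max_{\mathcal C}\Big|\sum_lb_l\beta_l\Big|\ <\ \Lambda_1:=\sum_lb_l\beta_l(h^\dagger,\mu^\dagger).$$

*Proof.* Take a maximizer for the $m+2\ge3$ competitors $0,\dots,m+1$, and call the maximal value $\Sigma$. Extend it by $h^\dagger_{m+2}=-\infty$ and $\mu^\dagger_{m+2}=\mu^*$. By Lemma C.1, all other entries are finite, and $\Lambda_1=\Sigma+b_{m+2}\psi$.

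The sets
$$\Big\{(h,\mu)\in\mathcal C:\ \sum_{l\le m+1}\beta_l-b\,(\psi-\beta_{m+2})\ge\Sigma\Big\}$$
are compact and decrease as $b>0$ grows. A point common to all of them has $\beta_{m+2}=\psi$. Hence $h_{m+2}=-\infty$, $\mu_{m+2}$ is finite, and the remaining entries form a maximizer on $\mathcal K_{m+2}$. By Lemma C.1(ii), such a point is not in $\mathcal C$. So one of the sets is empty, and we take the corresponding $b$ as $b_{m+2}$.

This proves the inequality without the modulus. Reversing the signs of all $\mu_{l,2}$ preserves $\mathcal C$ and reverses the signs of all $\beta_l$, which completes the proof. $\square$

*Proof of Theorem 5.1.* Choose $m\ge1$ with $1/2^{m+1}<r$. Take the weights from Lemma C.2 and put $\Delta=\Lambda_1-\Lambda_0$. The random variable
$$T(h,\mu)=\sum_lb_l\big(\chi_l\mathbf 1\{J\ne l\}-Z_l'\big)$$
has mean $\sum_lb_l\beta_l$ and variance at most $\upsilon=(1+c)^2(\sum_lb_l)^2$. Fix an integer $L\ge72\upsilon/(\eta\Delta^2)$. None of these constants depends on $\kappa$.

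*Step 1: Approximating one copy.* In the design of Section 4.2, let $A\theta=-\sum_lb_l\langle\theta,v_l'\rangle$. Let $U_1$ be the open ball of radius $\rho<\rho_0$ around $\theta^\circ$. For $\theta\in U_1$, set
$$\mu_l=\sqrt n\,\theta[l],\qquad h_l=\sqrt n\big(\Gamma_l(\theta)-\max_j\Gamma_j(\theta)\big),\qquad(Z_l,Z_l')=Z[l].\tag{C.1}$$
The conditions of Lemma B.1 hold with probability tending to one, uniformly on $U_1$. When they hold, $\Pi_{\hat M}W$ is obtained from $W$ by setting $W[l]=0$ for each omitted $D_l$. Therefore
$$\sqrt nA(\tilde\theta-\theta)=\sum_lb_l\big((\mu_{l,2}+Z_l')\,\mathbf 1\{\|W[l]\|\le c\hat\sigma,\ \hat l\ne l\}-Z_l'\big).$$

The density of $W[l]$ is at most $1/(2\pi)$. Replacing $\hat\sigma$ by one thus changes the indicators with a probability that tends to zero uniformly in $\theta$.

Next, $\|a_l-2e_1-e_2-v_l\|\le C_m\kappa$ for a constant $C_m$ depending only on $m$. By (B.1), the event $\hat l\ne J$ implies that the two largest of the $h_l+Z_l$ differ by at most
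$$2(C_m\kappa+2\rho)\|Z\|+2n^{-1/2}\|Z\|^2.$$
For any $\delta>0$ and any $h$, the probability that they differ by at most $\delta$ is bounded by $(m+3)^2\delta$. We can therefore fix $\kappa>0$ and $\rho>0$ so small that
$$\limsup_{n\to\infty}\ \sup_{\theta\in U_1}P_{n,\theta}\big(\sqrt nA(\tilde\theta-\theta)\ne T(h,\mu)\big)\le\frac{\eta}{2L}.\tag{C.2}$$
All we have used about $\hat\sigma$ is that it tends to one in probability, uniformly in $\theta$.

*Step 2: Fast sequences.* Let $\theta\in U_1$ and $\theta^{(n)}=\theta+O(n^{-r})$. We claim that each accumulation point of $(h,\mu)$, defined by (C.1) at $\theta^{(n)}$, lies in $\mathcal C$. We may assume that all $\mu_l$ and $h_0,\dots,h_{m+1}$ are finite at that point, and we argue along the corresponding subsequence.

Put $\epsilon=n^{-1/2}$ and $t_j=\langle\theta^{(n)},\tau_j\rangle$. The left-hand sides of (4.3) and (4.4) are $O(\epsilon)$, and so is $w$. Since $\rho<1/6$, the factor $2\langle\theta^{(n)},g\rangle-\kappa t_l$ lies between $5$ and $7$.

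Reading (4.4) and then (4.3) downwards, we see that $t_m,t_{m-1},\dots,t_0$ tend to zero. Hence $\langle\theta,\tau_0\rangle=0$, and so $t_0=O(n^{-r})=o(\epsilon^{1/2^m})$. Reading (4.3) upwards gives $t_l=O(t_{l-1}^2+\epsilon)$. By induction, $t_l=o(\epsilon^{2^{l-m}})$ for $l\le m-1$. In particular, $t_{m-1}^2=o(\epsilon)$.

The second summand in (4.2) is thus $o(\epsilon)$ for both $l=m$ and $l=m+2$. Moreover, $a_m-a_{m+2}=\lambda_m(v_m-v_{m+2})$ and $|\langle\theta^{(n)},a_m+a_{m+2}\rangle|\le7$. In the limit we obtain
$$|h_m-h_{m+2}|\le\tfrac76\,|\mu_{m,1}-\mu_{m+2,1}|,$$
which proves the claim. By continuity of the $\beta_l$,
$$\limsup_{n\to\infty}|E\,T(h,\mu)|\le\Lambda_0.\tag{C.3}$$

*Step 3: A slow sequence.* Interchanging the competitors $0$ and $m+1$ in $(h^\dagger,\mu^\dagger)$ does not change $\Lambda_1$. We may therefore assume that this point satisfies (B.2). Lemma B.2 then gives a sequence converging to $\theta^\circ$ along which $(h,\mu)\to(h^\dagger,\mu^\dagger)$. Along this sequence,
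$$E\,T(h,\mu)\to\Lambda_1.\tag{C.4}$$

*Step 4: Orthogonal copies.* Take $L$ mutually orthogonal copies of the design. Let $U=U_1^L$, and let the predictor be the sum of the $L$ predictors. The gain of a pair depends only on the pairs already selected from its own copy, and selection stops only when no copy has a gain above $c^2\hat\sigma^2$. The selected model is hence the union of the models that forward selection chooses in the separate copies, with the common $\hat\sigma$.

By (C.2), $\sqrt nA(\tilde\theta-\theta)$ equals a sum of $L$ independent variables of the form $T(h,\mu)$, except on an event of probability at most $\eta/2+o(1)$, uniformly on $U$. By Chebyshev's inequality, this sum is within $L\Delta/6$ of its mean, except with probability at most $36\upsilon/(L\Delta^2)\le\eta/2$. Put
$$K=L(\Lambda_0+\Delta/3),\qquad K'=L(\Lambda_1-\Delta/3).$$
Since $\hat\sigma\to1$ in probability, part (a) follows by applying (C.3) in each copy. Part (b) follows from (C.4), using the slow sequence in each copy. $\square$
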